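# How the spectral gap sets the cost of learning ground states

Claude

*Autonomous unpublished manuscript*

## I. OVERVIEW

Classical machine learning (ML) can predict ground state properties throughout a gapped phase. Huang et al. [7, 9] consider an unknown smooth family $x\mapsto H(x)$ of gapped lattice Hamiltonians, in which each local term may depend on all $n$ parameters. They show that $n^{\mathcal O(1/\epsilon)}$ experiments suffice to predict a local observable to mean squared error $\epsilon$. They also prove a lower bound $n^{\Omega(1/\epsilon)}$ under a bound on the mean squared gradient of the observable.

These bounds match only while the spectral gap $\Delta$ and the spatial dimension $d$ are treated as constants. Tracking $\Delta$ through the upper bound gives the exponent $\Delta^{-(2d+2)}/\epsilon$, whereas the lower bound involves neither $\Delta$ nor $d$. This raises two questions:

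i. *Information-theoretic question:* What is the smallest exponent that any ML model, classical or quantum, can achieve?

ii. *Many-body question:* How strongly can one local observable in a gapped ground state respond to a small change of all the couplings?

We answer both up to powers of $\log(1/\Delta)$, for bounded short-range interactions on $\mathbb Z^d$ with a unique ground state. The largest possible susceptibility is $\Delta^{-(d+3)/2}$. For uniformly distributed parameters and large $n$, the number of experiments needed is
$$
n^{\widetilde\Theta\left(\Delta^{-(d+3)}/\epsilon\right)}.
$$
A classical kernel method attains this, and a quantum model with coherent access to the ground states cannot do better. Thus the known exponent can be improved by a factor $\Delta^{d-1}$, and essentially no further.

The lower bounds use $\mathcal O(\log\log(1/\Delta))$ qubits per site. With a large fixed number of qubits per site, they hold up to an arbitrarily small loss in the power of $\Delta$. Their main ingredient is a gapped Hamiltonian that collects a weak field from a whole correlation volume and concentrates its effect on one site. We also show that finite dimension is necessary: on binary trees, constant gap and constant error can require exponentially many experiments.

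## II. INFORMATION-THEORETIC ASPECT

Let $\Lambda\subset\mathbb Z^d$ be finite, with finitely many qubits on each site. A *local sum* is an operator $\sum_{j\in\Lambda}h_j$, where $h_j$ is Hermitian, acts on $j$ and its nearest neighbors, and has norm at most 1. We say that a Hamiltonian has *gap $\Delta$* if its ground state is unique and all other levels lie at least $\Delta$ higher.

A *$\Delta$-family* is a smooth family of local sums $H(x)=\sum_jh_j(x)$, $x\in[-1,1]^n$, each with gap $\Delta$, such that $\|\partial_uh_j(x)\|\le1$ for every unit vector $u$. Let $\rho(x)$ be the ground state. For a single-site observable $O$ with $\|O\|\le1$, the target is $f(x)=\operatorname{tr}(O\rho(x))$. Norms and inner products of functions refer to the uniform probability measure on $[-1,1]^n$.

A model knows the lattice, $O$, $\Delta$ and $\epsilon$. For every $\Delta$-family it must output, with probability at least $2/3$, a function $\hat f$ with $\|\hat f-f\|^2\le\epsilon$. As in [7], there are two kinds of model.

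- *Classical* models receive $N_{\rm C}$ pairs $(x_i,o_i)$. Here $x_i$ is uniform and $o_i$ is the outcome of one measurement of $O$ in $\rho(x_i)$.
- *Quantum* models make $N_{\rm Q}$ queries to a channel $\mathcal E$ with $\mathcal E(|x\rangle\langle x|)=\rho(x)$. Queries may be adaptive and entangled with an unlimited memory. Inputs have arbitrary precision, and our lower bounds hold however $\mathcal E$ acts on superpositions.

Write $N_{\rm Q}\le N_{\rm C}$ for the optimal numbers, in the worst case over lattices and observables. Define
$$
\Gamma_n(K)=\#\{k\in\mathbb Z^n:\|k\|_2^2\le K\},\qquad\text{so that}\qquad \binom n{\lfloor K\rfloor}\le\Gamma_n(K)\le(2n+1)^K .
$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$.

**Theorem 1.** *Fix $d\ge1$. For all $n\ge1$ and $0<\Delta,\epsilon\le c$,*
$$
c\,\Delta^{d}\,\Gamma_n(K_-)-3\ \le\ N_{\rm Q}\ \le\ N_{\rm C}\ \le\ \frac C\epsilon\,\Gamma_n(K_+),\tag{1}
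$$
*where*
$$
K_+=\frac{C}{\epsilon\,\Delta^{d+3}},\qquad K_-=\frac{c}{\epsilon\,\Delta^{d+3}\log^{d+1}(1/\Delta)}.
$$
*The upper bound holds for any number of qubits per site. The lower bound uses $\mathcal O(\log\log(1/\Delta))$ qubits per site. For every $\eta>0$, it also holds with $K_-=c\,\Delta^{-(d+3)+\eta}/\epsilon$, where $c$ and the number of qubits per site depend only on $d$ and $\eta$.*

For $n\ge K_+^2$, this is the scaling stated in the overview. At small fixed error, Theorem 1 also locates the onset of the curse of dimensionality. If $\Delta\gg n^{-1/(d+3)}$, then $2^{o(n)}$ experiments suffice. If $\Delta\le n^{-1/(d+3)}/\log n$, then $2^{\Omega(n)}$ are needed.

Later algorithms [12, 17, 19] need far less data, but they assume that each parameter acts at a known location. Lewis et al. [12] asked whether exponential dependence on the inverse gap is unavoidable. Theorem 1 shows that it is in the original model of [7], and determines the power. It makes no claim about localized parameters. Gyurik and Dunjko [4] give conditional computational hardness for families with inverse polynomial gap. The bound (1) is unconditional and also applies at small constant gap.

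The proof reduces question i. to question ii. through two lemmas. The first is the truncation argument of [7] in a cosine basis. We use cosines because $f$ need not be periodic.

**Lemma 1.** *If $\|\nabla f(x)\|_2\le\lambda$ everywhere and the labels satisfy $|o_i|\le Y$, then $\lceil6Y^2\Gamma_n(6\lambda^2/\epsilon)/\epsilon\rceil$ classical samples suffice.*

*Proof.* For $k\in\mathbb Z_{\ge0}^n$, let $\phi_k$ be the normalized version of $\prod_i\cos(\pi k_i(x_i+1)/2)$. These functions form an orthonormal basis. Replacing the $i$-th cosine by a sine, for $k_i\ge1$, gives an orthonormal system that vanishes at $x_i=\pm1$. Test $\partial_if$ against this system and integrate by parts. Bessel's inequality, summed over $i$, gives
$$
\frac{\pi^2}4\sum_k\|k\|_2^2\,\langle f,\phi_k\rangle^2\le\lambda^2 .
$$
Put $K=6\lambda^2/\epsilon$ and
$$
\hat f(x)=\frac1N\sum_{i=1}^No_i\sum_{\|k\|_2^2\le K}\phi_k(x_i)\phi_k(x).
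$$
The squared bias is at most $\lambda^2/K$, and each estimated coefficient has variance at most $Y^2/N$. Hence $\mathbb E\|\hat f-f\|^2\le\epsilon/3$, and Markov's inequality finishes the proof. ∎

The second lemma turns a sensitive one-parameter path into a hard learning problem. Its statistical content is the large metric entropy of Lipschitz functions, studied by Bizeul and Klartag [3]. The information bound per query is in the spirit of [7, Theorem 1]. We give a direct proof covering the whole range that we need.

**Lemma 2.** *Let $H(s)=\sum_jh_j(s)$, $|s|\le r$, be a smooth path of local sums on $m$ qubits, with gap $\Delta$ and $\|h_j'(s)\|\le1$. Suppose that for some $A>0$ the ground state expectation $F(s)$ of $O$ satisfies*
$$
F(r)\ge A,\qquad F(-r)\le-A,\qquad |F(s)|\le3A .
$$
*Then for $\epsilon\le(A/50)^2$,*
$$
N_{\rm Q}\ge\frac{\Gamma_n(K)}{1200\,m}-3,\qquad K=(300r)^{-2}.
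$$

*Proof.* We construct a random family, show that a successful model correlates with the underlying randomness, and bound how fast such correlation can build up.

*Step 1: a random family.* Let $M=\Gamma_n(K)$. With independent standard Gaussians $\xi_k$, define on $\mathbb R^n$
$$
p(x)=M^{-1/2}\sum_{k\in\mathbb Z^n,\ \|k\|_2^2\le K}\xi_k\big(\cos\pi\langle k,x\rangle+\sin\pi\langle k,x\rangle\big).
$$
The functions in this sum are orthonormal. The index set is invariant under sign changes and permutations of coordinates. Therefore $p$ has covariance $M^{-1}\sum_k\cos\pi\langle k,x-y\rangle$, each $p(x)$ is a standard Gaussian, and
$$
\mathbb E|p(x)-p(y)|^2\le\pi^2(K/n)\|x-y\|_2^2 .
$$

Let $\omega(x)=\sup_{\|y-x\|_2\le2r}|p(y)-p(x)|$. The Sudakov–Fernique inequality [18] states that, of two centered Gaussian processes, the one with smaller mean squared increments has the smaller expected supremum. Compare $\pm(p(y)-p(x))$ with $\pi\sqrt{K/n}\,\langle\gamma,y-x\rangle$, where $\gamma$ is a standard Gaussian vector. This gives
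$$
\mathbb E\,\omega(x)\le4\pi r\sqrt K=\pi/75 .
$$

The function $\operatorname{sign}(p(x))\min\{r,\operatorname{dist}(x,p^{-1}(0))\}$ is 1-Lipschitz. Convolve it with a smooth probability density supported in the ball of radius $r$, and call the result $s(x)$. Then $H(s(x))$ is a $\Delta$-family, with target $f=F\circ s$.

*Step 2: success implies correlation.* If $|p(x)|>\omega(x)$, then $s(x)=r\operatorname{sign}p(x)$, so $p(x)f(x)\ge A|p(x)|$. At all other points $p(x)f(x)\ge-3A|p(x)|$. In both cases $pf\ge A(|p|-4\omega)$.

Let $Z$ be the average of $|p|-4\omega$ over the cube. Then $Z\le\|p\|$, $\mathbb E\|p\|^2=1$, and $\mathbb EZ\ge\sqrt{2/\pi}-4\pi/75>0.6$. By Cauchy–Schwarz,
$$
0.6\le0.3+\sqrt{\Pr[Z\ge0.3]}.
$$
Also $\Pr[\|p\|>5]\le0.04$. So with probability at least $1/20$ we have both $\langle p,f\rangle\ge0.3A$ and $\|p\|\le5$.

If in addition $\|\hat f-f\|\le A/50$, then $\langle p,\hat f\rangle\ge0.2A$ and $\|\hat f\|\le4A$. A successful model therefore achieves
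$$
\hat f\ne0,\qquad\langle p,\hat f\rangle\ge\|\hat f\|/20\tag{2}
$$
with probability at least $1/30$.

*Step 3: correlation requires queries.* Let $\mathcal E_0$ be the channel that always outputs the maximally mixed state. It equals $\mathcal E$ followed by a uniformly random $m$-qubit Pauli operator, so $4^m\mathcal E_0-\mathcal E$ is completely positive. Thus any output event is at most $4^{mN_{\rm Q}}$ times as likely with $\mathcal E$ as with $\mathcal E_0$.

With $\mathcal E_0$, the output is independent of $p$. Given the output, $\langle p,\hat f\rangle$ is then a centered Gaussian of variance at most $\|\hat f\|^2/M$, so (2) has probability at most $e^{-M/800}$. Hence $1/30\le4^{mN_{\rm Q}}e^{-M/800}$, which gives the claim. ∎

## III. MANY-BODY ASPECT

Let $H$ have a unique ground state $\psi$ with energy $E$. Let $R$ be the inverse of $H-E$ on $\psi^\perp$, extended by $R\psi=0$. The *susceptibility* of $O$ to $V$ is
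$$
\chi_H(O,V)=\frac{d}{ds}\langle O\rangle_{H-sV}\Big|_{s=0}=2\operatorname{Re}\langle\psi|ORV|\psi\rangle .\tag{3}
$$

**Theorem 2.** *Let $H$ and $V$ be local sums on a finite subset of $\mathbb Z^d$, and let $H$ have gap $\Delta\le1$. Every single-site observable with $\|O\|\le1$ satisfies*
$$
|\chi_H(O,V)|\le C\,\Delta^{-(d+3)/2}.\tag{4}
$$
*Conversely, for every $\Delta\le c$ there is an example with $\mathcal O(\log\log(1/\Delta))$ qubits per site and*
$$
\chi_H(O,V)\ge c\,\Delta^{-(d+3)/2}\big/\log^{(d+1)/2}(1/\Delta).\tag{5}
$$
*For every $\eta>0$, the value $c\,\Delta^{-(d+3)/2+\eta}$ is reached with $c$ and the number of qubits per site depending only on $d$ and $\eta$.*

Quasi-adiabatic continuation [1, 5], as used in [9], bounds the perturbation inside the light cone by its operator norm. That gives $\Delta^{-(d+1)}$. We use its standard deviation instead, which is controlled by a well-known sum rule [6, 11].

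*Proof of (4).* Write $V=\sum_jv_j$ and $V_S=\sum_{j\in S}v_j$. For each $j$, only boundedly many double commutators $[v_i,[h_k,v_j]]$ are nonzero. Hence
$$
\Delta\operatorname{Var}_\psi(V_S)\le\langle V_S(H-E)V_S\rangle=\tfrac12\langle[V_S,[H,V_S]]\rangle\le C|S| .\tag{6}
$$

Put $O(t)=e^{iHt}Oe^{-iHt}$. The Lieb–Robinson bound [13, 15] states that $\|[v_j,O(t)]\|\le Ce^{v|t|-\operatorname{dist}(j,O)}$, where $C$ and $v$ depend only on $d$. Let $S$ consist of the sites within distance $2v|t|$ of $O$. The terms outside $S$ contribute at most $C$ to $\|[V,O(t)]\|$. By (6),
$$
|\langle[V,O(t)]\rangle|\le2\sqrt{\operatorname{Var}_\psi(V_S)}+C\le C\Delta^{-1/2}(1+|t|)^{d/2}.\tag{7}
$$

Fix a smooth function on $\mathbb R$ that equals $1/\omega$ for $|\omega|\ge1$, and write it as $\int w(t)e^{i\omega t}dt$. This function and all its derivatives are square integrable, so $\int|w(t)|(1+|t|)^{d/2}dt<\infty$. Expanding in eigenstates of $H$ gives
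$$
\chi_H(O,V)=\int w(\Delta t)\,\langle[V,O(t)]\rangle\,dt .
$$
Inserting (7) and rescaling $t$ proves (4). ∎

For a $\Delta$-family, $\partial_uf=-\chi_H(O,\partial_uH)$. So (4) and Lemma 1 prove the upper bound in Theorem 1.

The same argument covers $O=\sum_iO_i$, where each $O_i$ acts on boundedly many qubits and $\sum_i\|O_i\|=B$. The labels may then come from single classical shadow snapshots [8], for which $Y=\mathcal O(B)$. The exponent in [7, Theorem 2] becomes $\mathcal O(B^2\Delta^{-(d+3)}/\epsilon)$.

## IV. CONCRETE EXAMPLE: A GAPPED AMPLIFIER

To saturate (4), excitations of energy about $\Delta$ must carry nearly the weight that (6) allows in a box of side $1/\Delta$. They must also be visible on one site. We first achieve this in one dimension. Each further dimension then multiplies the susceptibility by about $\Delta^{-1/2}$, while the gap only halves.

Let $\ell\ge2$, let $q\ge4$ be a power of two, and put
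$$
\delta=\frac1{2q^2\ell},\qquad\tau=(2\ell)^{-40/q^2},\qquad\kappa=\tau^{3\cdot2^d}.
$$

**Proposition 1.** *On $\{1,\dots,\ell\}^d$, with at most $2d(1+\log_2q)$ qubits per site, there are operators $H,V$ such that $H/C$ and $V/C$ are local sums, and a single-site observable with $\|O\|\le1$, with the following properties. Write $\chi=\chi_H(O,V)$. For some $s_1>0$ and all $|s|\le s_1$, the Hamiltonian $H-sV$ has gap $2^{-d}\delta$, and its ground state expectation $F(s)$ of $O$ obeys $|F(s)-\chi s|\le\chi|s|/2$. Moreover,*
$$
\chi\ge c\kappa\,\ell^{(d+1)/2}/\delta,\qquad\chi s_1\ge c\kappa^2,\qquad s_1\le\delta\,\ell^{-(d+1)/2}.\tag{8}
$$

*a. A rigid wire:* We need a chain with gap about $1/\ell$ whose sites all fluctuate together. We use a $\mathbb Z_q$ lattice Schwinger model [16] without mass or electric energy. It reduces to the XX ring solved in [14].

**Lemma 3.** *There is a nearest-neighbor Hamiltonian $W$ on $\ell$ sites, with $2+2\log_2q$ qubits per site and terms of norm $\mathcal O(1)$, and there are on-site Hermitian operators $u_1,\dots,u_\ell$ of norm at most 1, such that:*

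1. *$W$ has gap $\delta$;*
2. *some unitary commutes with $W$ and maps every $u_t$ to $-u_t$;*
3. *$\chi_W(u_1,U)\ge\tau^2\ell/(90\delta)$, where $U=\sum_tu_t$.*

*Proof.* Take a ring of $L=2\ell$ positions. Position $j$ carries a qubit with occupation $\nu_j\in\{0,1\}$ and a variable $a_j\in\mathbb Z_q$. Let $X_j$ increase $a_j$ by one. Let $b_j\in\{0,1\}$ be the parity of $j$. Define
$$
W=-\sum_j\big(\sigma^+_{j+1}X_j\sigma^-_j+\text{h.c.}\big)+\sum_j\mathbf 1\{G_j\ne0\},\qquad G_j=\nu_j+a_j-a_{j-1}-b_j\bmod q .
$$
Fold the ring so that site $t$ holds positions $t$ and $L+1-t$. With $\alpha=2\pi/q$, set
$$
u_t=\tfrac12(\cos\alpha a_t+\cos\alpha a_{L+1-t}).
$$
Shifting every $a_j$ by $q/2$ proves claim 2.

*The gap.* All $G_j$ and the particle number $N_f=\sum_j\nu_j$ are conserved. Fixing the $G_j$ fixes $N_f$ modulo $q$, and basis states are then labeled by $(\nu,a_L)$. Only hopping between positions $L$ and 1 changes $a_L$. A Fourier transform in $a_L$ turns the hopping term into an XX ring with twist $\theta\in\alpha\mathbb Z\cap(-\pi,\pi]$. Each twist occurs once.

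By the Jordan–Wigner transformation, this ring consists of free fermions with energies $-2\cos((2\pi k+\theta)/L)$, where $k\in\mathbb Z+(N_f-1)/2$ is taken modulo $L$. Its lowest energy is
$$
-2\cos(\theta/L)\,\frac{\sin(\pi N_f/L)}{\sin(\pi/L)} .
$$
The minimum occurs at $\theta=0$ and $N_f=\ell$, which is compatible with all $G_j=0$.

We use $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$. A nonzero twist costs at least $16/(\pi q^2L)$, and a different particle number costs at least $4/(\pi L)$. A particle–hole excitation at $\theta=0$, $N_f=\ell$ costs at least $4\sin(\pi/L)$. A nonzero $G_j$ costs at least 1. All these exceed $\delta$, proving claim 1.

*Correlations.* In the ground state, $\nu$ is distributed as in the half-filled XX ring, and $a_L$ is uniform and independent of $\nu$. For $i\le j$, let $I=\{i+1,\dots,j\}$ and $Q=\sum_{k\in I}(\nu_k-\frac12)$. The constraints give $a_j-a_i\equiv b-Q$ modulo $q$, where $b=\sum_{k\in I}(b_k-\frac12)\in\{0,\pm\frac12\}$. Spin-flip symmetry of the XX ring makes $Q$ symmetric. Averaging over $a_L$ yields
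$$
\langle\cos\alpha a_i\cos\alpha a_j\rangle=\tfrac12\cos(\alpha b)\,\langle e^{i\alpha Q}\rangle,\qquad\tfrac12\cos(\alpha b)\ge\tfrac13 .\tag{9}
$$

Let $\Pi$ be the one-particle projector onto the Fermi sea, and let $p_k$ be the eigenvalues of its restriction to $I$. Summing a geometric series gives $|\Pi_{yz}|\le1/(2t)$ at ring distance $t\ge1$. At most $2t$ pairs $y\in I$, $z\notin I$ have that distance. Hence
$$
\sum_kp_k(1-p_k)=\sum_{y\in I,\,z\notin I}|\Pi_{yz}|^2\le\sum_{t=1}^{\ell}\frac1{2t}\le\ln L .
$$
For $0\le\vartheta\le\pi/2$, the determinant formula for free fermions gives
$$
|\langle e^{i\vartheta Q}\rangle|^2=\prod_k|1-p_k+p_ke^{i\vartheta}|^2=\prod_k\big(1-4p_k(1-p_k)\sin^2\tfrac\vartheta2\big)\ge L^{-2\vartheta^2}.
$$
Here we used $1-y\ge e^{-2y}$ on $[0,\frac12]$. The function $\langle e^{i\vartheta Q}\rangle$ is real, equals 1 at zero, and does not vanish on this interval. It is therefore positive, and (9) is at least $\tau/3$. Since $\langle U\rangle=0$, we obtain $\operatorname{Var}(U)\ge\tau\ell^2/3$.

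*The susceptibility.* Each hopping term connects a basis state to at most one other, and changes $U$ by at most $\alpha/2$. Therefore
$$
\langle U(W-E)U\rangle=\tfrac12\langle[U,[W,U]]\rangle\le L\alpha^2/8\le20\ell^2\delta .
$$
By Cauchy–Schwarz,
$$
\chi_W(U,U)=2\langle URU\rangle\ge\frac{2\operatorname{Var}(U)^2}{\langle U(W-E)U\rangle}\ge\frac{\tau^2\ell^2}{90\delta}.
$$
Both $W$ and $U$ are invariant under rotating the ring by two positions. Each $u_t$ involves one odd and one even position, so $\chi_W(u_t,U)$ does not depend on $t$. This proves claim 3. ∎

*b. Coupling many systems without closing the gap:* We will attach $\ell$ copies of a system to one wire. Operator norm estimates would allow couplings of size $\delta/\ell$, which give no amplification. Because the copies fluctuate independently, couplings of size $\delta/\sqrt\ell$ are safe.

If $H$ has gap $\gamma$ and ground energy $E$, define
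$$
D=H-E+\gamma,\qquad\|T\|_{H,\gamma}=\|D^{-1/2}TD^{-1/2}\|\le\|T\|/\gamma .
$$
For Hermitian $T$, this is the least $t$ with $\pm T\le tD$. The next lemma is standard perturbation theory for quadratic forms [10], with explicit constants.

**Lemma 4.** *If $T$ is Hermitian and $\|T\|_{H,\gamma}\le1/8$, then $H+T$ has gap $\gamma/2$, and $\|T'\|_{H+T,\gamma/2}\le4\|T'\|_{H,\gamma}$ for all Hermitian $T'$. For $\|O\|\le1$, the function $T\mapsto\langle O\rangle_{H+T}$ extends holomorphically to the complex ball $\|T\|_{H,\gamma}\le1/8$, where it is bounded by 4.*

*Proof.* We have $H+T-E\ge\frac78(H-E)-\frac\gamma8$. By the min–max principle, the lowest eigenvalue $E'$ of $H+T$ obeys $|E'-E|\le\gamma/8$, and the next is at least $E+3\gamma/4$. It follows that $H+T-E'+\gamma/2\ge D/4$. This proves the first two claims.

On the circle $|z-E|=\gamma/2$ we have $\|D(z-H)^{-1}\|\le4$. For complex $T$ in the ball, a Neumann series gives $\|D^{1/2}(z-H-T)^{-1}D^{1/2}\|\le8$. The resolvent thus has norm at most $8/\gamma$. The Riesz projector $P(T)$ for this circle is holomorphic, has norm at most 4, and has rank one by continuity. The required extension is $\operatorname{tr}(OP(T))$. ∎

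We combine Lemma 4 with Cauchy's estimates. If $\Phi$ is holomorphic and bounded by 4 on the unit disc, then for $|z|\le1/2$,
$$
|\Phi(z)-\Phi(0)|\le8|z|,\qquad|\Phi(z)-\Phi(0)-\Phi'(0)z|\le8|z|^2 .\tag{10}
$$

**Lemma 5.** *Let $H^0=W+\sum_{t=1}^\ell H^{(t)}$, where the $H^{(t)}$ are copies of $H$, all summands act on different systems, and all have gap $\gamma$. Let $T$ be Hermitian with $\langle T\rangle_H=0$. For Hermitian operators $y_t$ on the system of $W$ with $\|y_t\|\le1$,*
$$
\Big\|\sum_ty_tT^{(t)}\Big\|_{H^0,\gamma}\le4\sqrt\ell\,\|T\|_{H,\gamma}.
$$

*Proof.* Normalize $\|T\|_{H,\gamma}=1$. Fix a unit vector $\varphi$. Let $e_t=\langle\varphi|H^{(t)}-E|\varphi\rangle$, let $D_t=H^{(t)}-E+\gamma$, and let $P_t$ be the ground state projector of copy $t$. Then
$$
P_tT^{(t)}P_t=0,\qquad\|D_t^{1/2}P_t\varphi\|^2\le\gamma,\qquad\|D_t^{1/2}(1-P_t)\varphi\|^2\le2e_t .
$$
Since $y_t$ commutes with all operators on copy $t$,
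$$
|\langle\varphi|y_tT^{(t)}|\varphi\rangle|\le2\sqrt{2\gamma e_t}+2e_t\le\gamma/\sqrt\ell+4\sqrt\ell\,e_t .
$$
Sum over $t$, and note that $\sum_te_t$ is at most the energy of $\varphi$ above the ground energy of $H^0$. ∎

*c. One wire for each dimension:* We can now build the amplifier.

*Proof of Proposition 1.* We construct $H_k,V_k$ on $\{1,\dots,\ell\}^k$ and an observable $O_k$ of norm at most 1 at the corner $(1,\dots,1)$. Put
$$
\delta_k=2^{1-k}\delta,\qquad\mu_k=16^{k-1}\ell^{(k+1)/2}/\delta,
$$
$$
\kappa_1=\tau^2/90,\qquad\beta_k=2^{-k-18}\tau^2\kappa_k,\qquad\kappa_{k+1}=\beta_k^2/8 .
$$
The induction hypothesis is that some symmetry of $H_k$ reverses the signs of $V_k$ and $O_k$, and that
$$
H_k\text{ has gap }\delta_k,\qquad\|V_k\|_{H_k,\delta_k}\le\mu_k,\qquad\chi_k:=\chi_{H_k}(O_k,V_k)\ge\kappa_k\mu_k .\tag{11}
$$
For $k=1$, take $(H_1,V_1,O_1)=(W,U,u_1)$ from Lemma 3.

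For the induction step, stack $\ell$ copies of level $k$ along a new coordinate. Add a new wire $W$ on the sites $(1,\dots,1,t)$, so that $u_t$ and $O_k^{(t)}$ lie on the same site. Define
$$
H^0=W+\sum_tH_k^{(t)},\qquad J=\sum_tu_tO_k^{(t)},\qquad V_{k+1}=\sum_tV_k^{(t)},\qquad O_{k+1}=u_1 .
$$
By symmetry, $V_k$ and $O_k$ have mean zero. Lemma 5 gives
$$
\|V_{k+1}\|_{H^0,\delta_k}\le4\sqrt\ell\,\mu_k,\qquad\|J\|_{H^0,\delta_k}\le4\sqrt\ell/\delta_k .
$$
Let $s_*=1/(64\sqrt\ell\,\mu_k)$ and $g_*=\delta_k/(64\sqrt\ell)$. By Lemma 4,
$$
\Psi(y,z)=\langle u_1\rangle_{H^0-ys_*V_{k+1}-zg_*J}
$$
is holomorphic and bounded by 4 for $|y|,|z|\le1$. So $\Phi(z)=\partial_y\Psi(0,z)$ is bounded by 4 as well.

At $z=0$ the new wire is decoupled, so $\Phi(0)=0$. For real $y$, the ground state at $z=0$ is a product, and $u_1$ excites only the new wire. Equation (3) then gives the exact identity
$$
\partial_z\Psi(y,0)=g_*\,\chi_W(u_1,U)\,\langle O_k\rangle_{H_k-ys_*V_k}.
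$$
Differentiating in $y$,
$$
\Phi'(0)=s_*g_*\chi_1\chi_k\ge\frac{\delta_k}{4096\,\ell\mu_k}\cdot\frac{\tau^2\ell}{90\delta}\cdot\kappa_k\mu_k\ge\beta_k .
$$
Choose $z=\beta_k/16$ and set $H_{k+1}=H^0-zg_*J$. By (10), $\Phi(z)\ge\beta_kz-8z^2=\beta_k^2/32$. Since $1/s_*=4\mu_{k+1}$,
$$
\chi_{k+1}=\Phi(z)/s_*\ge\kappa_{k+1}\mu_{k+1}.
$$
Lemma 4 gives the other two statements in (11). The product of the symmetries of the wire and the copies preserves $J$, and reverses $V_{k+1}$ and $O_{k+1}$. This completes the induction.

Take $(H,V,O)=(H_d,V_d,O_d)$. Each site lies on at most $d$ wires and all couplings are at most 1, which gives the stated locality and qubit count. The recursion gives $\kappa_d=c\,\tau^{3\cdot2^d-4}\ge c\kappa$.

Finally, set $s_1=\kappa_d/(1024\mu_d)$. For $|s|\le s_1$, Lemma 4 gives gap $\delta_d/2=2^{-d}\delta$. Since $F(0)=0$, inequality (10) gives
$$
|F(s)-\chi s|\le8(8\mu_ds)^2\le\chi|s|/2 .
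$$
The bounds (8) follow from (11). ∎

*d. The lower bounds:* We divide $H$ and $V$ by a common constant so that all paths below satisfy the norm conditions of Lemma 2. This changes neither $F$ nor $\chi$, and changes gaps by a constant factor.

*Proof with slowly growing sites.* Let $q$ be the smallest power of two with $q^2\ge40\ln(1/\Delta)$. Take $\ell=\lfloor c/(q^2\Delta)\rfloor$, with $c$ small enough that the rescaled gap is at least $\Delta$. Then $\tau\ge1/e$, so $\kappa$ is bounded below, and (8) proves (5).

Put $A=50\sqrt\epsilon$ and $r=2A/\chi$. By (8), $r\le s_1$ whenever $\epsilon\le c\kappa^4$. Lemma 2 then applies with
$$
K=\chi^2/(9\cdot10^8\,\epsilon),\qquad m\le C\Delta^{-d}.\tag{12}
$$
This proves the lower bound in (1).

*Proof with sites of fixed size.* Now fix $q$, and let constants depend on it. We have $\kappa^4=(2\ell)^{-\zeta}$, where $\zeta=480\cdot2^d/q^2$ can be made arbitrarily small. Taking $\ell=\lfloor c/\Delta\rfloor$ in (8) proves the last claim of Theorem 2.

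For Theorem 1, equation (12) covers $\epsilon\le c\kappa^4$. For larger errors we add a readout qubit at the corner. In the units of Proposition 1, put
$$
a=\chi s_1/2,\qquad\gamma=2^{-d}\delta,\qquad g=10^{-6}a\gamma .
$$
Then $c\kappa^2\le a\le1$. Consider
$$
H'(s)=H-sV-ga\,\sigma^x-g\,\sigma^zO .
$$
Replacing $O$ by the number $F(s)$ gives a decoupled Hamiltonian $H''(s)$ with gap $ga$. In its ground state, $\langle\sigma^z\rangle=F(s)/\sqrt{a^2+F(s)^2}$.

The difference $T=-g\sigma^z(O-F(s))$ has norm at most $2g$. It satisfies $PTP=0$, where $P$ is the ground state projector of $H-sV$. If a unit vector $\varphi$ has excitation energy $e$ with respect to $H-sV$, then
$$
|\langle\varphi|T|\varphi\rangle|\le4g\|(1-P)\varphi\|\le4g\sqrt{e/\gamma}\le(e+ga)/500 .
$$
Thus $\|T\|_{H'',ga}\le1/500$. By Lemma 4 and (10), $H'(s)$ has gap $ga/2\ge c\kappa^4/\ell$, and $T$ changes $\langle\sigma^z\rangle$ by at most $64/500$. Since $\pm F(\pm s_1)\ge a$, Lemma 2 applies to $\sigma^z$ with $A=1/3$ and $r=s_1$. By (8), it gives $K\ge c\ell^{d+3}$ for all $\epsilon\le150^{-2}$.

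In both ranges of $\epsilon$, the gap is at least $c\ell^{-1-\zeta}$ and $K\ge c\ell^{d+3-\zeta}/\epsilon$. Take $\ell=\lfloor c\Delta^{-1/(1+\zeta)}\rfloor$, and choose $q$ so large that $(d+3-\zeta)/(1+\zeta)\ge d+3-\eta$. This completes the proofs of Theorems 1 and 2. ∎

## V. THE ROLE OF DIMENSION

*a. Spatial averages:* The dependence on $d$ arises from observing one particular site. Suppose instead that $O=|\Lambda|^{-1}\sum_jO_j$, with on-site terms of norm at most 1. Since $R\le(H-E)/\Delta^2$, Cauchy–Schwarz and (6) give
$$
|\chi_H(O,V)|\le2\Delta^{-2}\sqrt{C/|\Lambda|}\,\sqrt{C|\Lambda|}=2C\Delta^{-2}.
$$
On a single wire, all $u_t$ have the same expectation for every $s$, so the lower bound (1) for $d=1$ applies to their average. With slowly growing sites, the optimal exponent for spatial averages is therefore $\widetilde\Theta(\Delta^{-4}/\epsilon)$ in every dimension.

*b. Trees:* The definitions of Section II and Lemma 2 make sense on any graph. Bounded degree, however, cannot replace finite dimension.

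**Theorem 3.** *There are constants $\Delta_0,\epsilon_0>0$ such that learning $\Delta_0$-families to error $\epsilon_0$ on binary trees, with $\mathrm{poly}(n)$ vertices and one qubit per vertex, requires $N_{\rm Q}=2^{\Omega(n)}$.*

The mechanism is due to Berger, Kenyon, Mossel and Peres [2], who found that on trees a constant gap can coexist with strong sensitivity to the boundary. Their Theorem 1.4(3) concerns continuous-time heat-bath dynamics for the Ising model on a binary tree with $\tanh\beta<1/\sqrt2$. It states that the spectral gap is bounded below, uniformly in the depth and the external field.

*Proof.* Take a tree of depth $k$ with $\tanh\beta=2/3$, and apply a field $s$ at the leaves. Let $\pi_s$ be the Gibbs distribution. Conjugating the negative generator by $\sqrt{\pi_s}$ gives a sum of projectors $H(s)=\sum_vh_v(s)$, each acting on a vertex and its neighbors. The ground state is $\sum_\sigma\sqrt{\pi_s(\sigma)}\,|\sigma\rangle$, and the gap is at least a constant $\Delta_0$.

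Given the neighbors of $v$, the operator $1-h_v$ projects onto $(\sqrt p,\sqrt{1-p})$, where $p$ is the conditional probability of spin $+1$. Since $|p'|\le2p(1-p)$, we have $\|h_v'\|\le1/2$.

The root magnetization $F(s)$ is odd in $s$. It is obtained from $\tanh s$ by applying $k$ times the increasing map
$$
y\mapsto\tanh\!\big(2\operatorname{artanh}(2y/3)\big)=\frac{4y/3}{1+4y^2/9}.
$$
On $[0,1/3]$, this map is at least $5y/4$. Hence $F(r)\ge1/3$ for $r=(4/5)^k$. Choose $k=\mathcal O(\log n)$ so that $(300r)^{-2}\ge n$. Lemma 2 with $A=1/3$, together with $\Gamma_n(n)\ge3^n$, proves the claim. ∎

## VI. CONCLUSION

For unknown smooth families of gapped lattice Hamiltonians, the cost of learning is governed by the largest susceptibility that the gap permits. Up to logarithms of $1/\Delta$, this susceptibility is $\Delta^{-(d+3)/2}$, and the exponent of the sample complexity is $\Delta^{-(d+3)}/\epsilon$. Quantum access to the experiment does not change these powers. Larger savings require further structure, such as localized parameters or spatially averaged observables.

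We do not know whether the logarithm in (5) can be removed. We also do not know the optimal power for strictly nearest-neighbor interactions with one qubit per site, since our examples need larger sites as $\eta\to0$.

---

[1] S. Bachmann, S. Michalakis, B. Nachtergaele, and R. Sims. Automorphic equivalence within gapped phases of quantum lattice systems. *Commun. Math. Phys.*, 309:835–871, 2012.

[2] N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields*, 131:311–340, 2005. Theorem numbering as in arXiv:math/0308284.

[3] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

[4] C. Gyurik and V. Dunjko. Exponential separations between classical and quantum learners. arXiv:2306.16028, 2023.

[5] M. B. Hastings and X.-G. Wen. Quasiadiabatic continuation of quantum states: The stability of topological ground-state degeneracy and emergent gauge invariance. *Phys. Rev. B*, 72:045141, 2005.

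[6] P. Horsch and W. von der Linden. Spin-correlations and low lying excited states of the spin-1/2 Heisenberg antiferromagnet on a square lattice. *Z. Phys. B*, 72:181–193, 1988.

[7] H.-Y. Huang, R. Kueng, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, J. R. McClean, and J. Preskill. Fundamental aspects of solving quantum problems with machine learning. Extended abstract.

[8] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.*, 16:1050–1057, 2020.

[9] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill. Provably efficient machine learning for quantum many-body problems. *Science*, 377:eabk3333, 2022.

[10] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[11] T. Kuwahara, I. Arad, L. Amico, and V. Vedral. Local reversibility and entanglement structure of many-body ground states. *Quantum Sci. Technol.*, 2:015005, 2017.

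[12] L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, and J. Preskill. Improved machine learning algorithm for predicting ground state properties. arXiv:2301.13169, 2023.

[13] E. H. Lieb and D. W. Robinson. The finite group velocity of quantum spin systems. *Commun. Math. Phys.*, 28:251–257, 1972.

[14] E. Lieb, T. Schultz, and D. Mattis. Two soluble models of an antiferromagnetic chain. *Ann. Phys.*, 16:407–466, 1961.

[15] B. Nachtergaele, Y. Ogata, and R. Sims. Propagation of correlations in quantum lattice systems. *J. Stat. Phys.*, 124:1–13, 2006.

[16] S. Notarnicola, E. Ercolessi, P. Facchi, G. Marmo, S. Pascazio, and F. V. Pepe. Discrete Abelian gauge theories for quantum simulations of QED. *J. Phys. A*, 48:30FT01, 2015.

[17] E. Onorati, C. Rouzé, D. Stilck França, and J. D. Watson. Efficient learning of ground & thermal states within phases of matter. arXiv:2301.12946, 2023.

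[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, and A. Gheorghiu. Predicting ground state properties: Constant sample complexity and deep learning algorithms. arXiv:2405.18489, 2024.
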